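\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\iid}{\textit{iid}}

\begin{document}

\title{A Short Proof of the Training-Based Mutual Information Bound and Its Derivative Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Hochwald bounded the mutual information of a large-scale system from below by the rate obtained with one-shot training, and expressed that rate through two derivatives of a conditional entropy. We give a short, self-contained proof of both statements in their setting: the system is memoryless and time invariant given its unknown parameters, the data inputs are independent and identically distributed, and the limits and derivatives involved exist. The bound comes from deleting entries of one nonnegative matrix. The derivative formula comes from one data-processing inequality and needs only the first of their two continuity assumptions, which turns out to imply the second. An example shows that the first cannot be dropped, even when training and data inputs have the same distribution.
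\end{abstract}

\begin{IEEEkeywords}
mutual information, training, chain rule, data processing, phase transition
\end{IEEEkeywords}

\section{Introduction}
We first describe the result to be proved and the plan of the proof. A system with unknown random parameters $\bg$ is used $B$ times, with inputs $x_t$ and outputs $y_t$. The first $T$ uses are for training and the others carry data. We fix $\tau\in(0,1)$, take $B=\lceil T/\tau\rceil$, and let $T\to\infty$. All distributions, and the size of $\bg$, may change with $T$. Write $\bx_t=(x_1,\ldots,x_t)$ and $\bx^t=(x_t,\ldots,x_B)$, and likewise for the outputs.

Three sequences describe the data phase. For $T\le t<B$, let
\begin{align*}
a_t&=H(y_{t+1}|\bx_T,\by_t),\\
b_t&=H(y_{t+1}|\bx_{t+1},\by_t),\\
i_t&=I(x_{t+1};y_{t+1}|\bx_t,\by_t).
\end{align*}
The information carried by the first data symbol is
\begin{equation}
i_T=a_T-b_T. \label{eq:gap}
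\end{equation}
For $0\le\ep<\frac1\tau-1$, put $t_\ep=\lceil(1+\ep)T\rceil$. In the notation of Gao and Hochwald \cite{GH}, the per-symbol limits are
\begin{align*}
\cH'(\cY_\ep|\cX)&=\lim_{T\to\infty}a_{t_\ep},\\
\cH'(\cY_\ep|\cX_{\ep^+})&=\lim_{T\to\infty}b_{t_\ep},\\
\cI'(\cX_\ep;\cY_\ep)&=\lim_{T\to\infty}i_{t_\ep}.
\end{align*}
At $\ep=0$ they are written $\cH'(\cY|\cX)$, $\cH'(\cY|\cX_+)$, and $\cI'(\cX;\cY)$. The block limits are
\begin{align*}
\cH(\cY_\ep|\cX)&=\lim_{T\to\infty}\tfrac1T H(\by_{t_\ep}|\bx_T),\\
\cH(\cY_\ep|\cX_\ep)&=\lim_{T\to\infty}\tfrac1T H(\by_{t_\ep}|\bx_{t_\ep}),\\
\cI(\cX_{-1};\cY_{-1})&=\lim_{T\to\infty}\tfrac\tau T I(\bx_B;\by_B),\\
\cI(\cX;\cY)&=\lim_{T\to\infty}\tfrac\tau T I(\bx^{T+1};\by^{T+1}|\bx_T,\by_T).
\end{align*}
Entropies may be discrete or differential. Wherever they are used, they and their limits are taken to be finite.

The assumptions of \cite{GH}, with their original labels, are the following.

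\smallskip
\noindent\textbf{A1:} $\cH'(\cY_\ep|\cX_{\ep^+})\to\cH'(\cY|\cX_+)$ as $\ep\searrow0$.

\smallskip
\noindent\textbf{A2:} $\cH'(\cY_\ep|\cX)\to\cH'(\cY|\cX)$ as $\ep\searrow0$.

\smallskip
\noindent\textbf{A3:} $p(\by_B|\bx_B;\bg)=\prod_{t=1}^Bp(y_t|x_t;\bg)$, with the same conditional distribution for every $t$. The data inputs $x_{T+1},\ldots,x_B$ are independent and identically distributed (\iid) and are independent of $(\bx_T,\bg)$.

\smallskip
\noindent Independence from $\bg$ is part of the model in \cite{GH}, where the inputs and the parameters are drawn from separate distributions. The distribution of the training inputs is arbitrary.

The main result of \cite{GH} has two parts, Theorems 3 and 4 there. The first says that, under A1--A3, $\cI'(\cX;\cY)$ is the difference between the slopes of $\cH(\cY_\ep|\cX)$ and $\cH(\cY_\ep|\cX_\ep)$ as $\ep\searrow0$. The second is a chain of inequalities, valid under A3, that contains the bound $\cI(\cX_{-1};\cY_{-1})\ge(1-\tau)\cI'(\cX;\cY)$. Both presuppose that the limits and derivatives in them exist. A later version by Meng, Gao, and Hochwald \cite{MGH} states the first part and a shorter chain as its Theorem 1, and proves them by the same method.

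We prove both parts in full, under the same existence hypotheses and without A2. For the first (Theorem \ref{thm:der}), we observe that $a_t$ cannot fall further than $b_t$ does, so that A1 controls both slopes. For the second (Theorem \ref{thm:bound}), we compare the sums of a nonnegative matrix over all its entries, over a corner, and over the diagonal of that corner. The proofs use only the chain rules, the nonnegativity of conditional mutual information (and hence data processing), and Fatou's lemma.

The matrix is known from the study of directed information, where Tsur and Permuter \cite{TP} call it the InfoMat. Section \ref{sec:compare} relates the proofs to this and other earlier work.

\section{Derivative Formula for $\cI'(\cX;\cY)$}

\subsection{The last symbol as a reference}
Let $(x,y)=(x_B,y_B)$ be the last input-output pair, and let $T\le t<B$. Under A3, permuting the data pairs leaves the joint distribution unchanged. We may therefore put $(x,y)$ in place of $(x_{t+1},y_{t+1})$ in the definitions of $a_t$, $b_t$, and $i_t$. Since $x$ is independent of $(\bx_t,\by_t)$, this gives
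\begin{equation}
\begin{aligned}
a_t&=H(y|\bx_T,\by_t),\\
b_t&=H(y|x,\bx_t,\by_t),\\
i_t&=I(x;y,\bx_t,\by_t).
\end{aligned}
\label{eq:ref}
\end{equation}
Increasing $t$ now only adds observations. Hence $a_t$ and $b_t$ are nonincreasing, and $i_t$ is nondecreasing.

\subsection{Computation of the two slopes}

\begin{thm}\label{thm:der}
Assume A1 and A3. Suppose that $\cI'(\cX;\cY)$ exists and is finite, and that $\cH(\cY_\ep|\cX)$ and $\cH(\cY_\ep|\cX_\ep)$ exist and are differentiable for all small $\ep>0$. Then both limits below exist, and
\begin{equation}
\cI'(\cX;\cY)=\lim_{\ep\searrow0}\frac{\partial\cH(\cY_\ep|\cX)}{\partial\ep}-\lim_{\ep\searrow0}\frac{\partial\cH(\cY_\ep|\cX_\ep)}{\partial\ep}.
\label{eq:der}
\end{equation}
\end{thm}

\begin{proof}
Fix a small $\ep>0$, and take $T$ so large that $t_\ep<B$. For $T\le t\le t_\ep$, \eqref{eq:ref} gives
\begin{align}
0\le a_T-a_t&=I(y;\by_t|\bx_T,\by_T)\nonumber\\
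&\overset{\rm(a)}{\le}I(x,y;\bx_t,\by_t|\bx_T,\by_T)\nonumber\\
&\overset{\rm(b)}{=}I(y;\bx_t,\by_t|x,\bx_T,\by_T)\nonumber\\
&=b_T-b_t\le b_T-b_{t_\ep}.
\label{eq:key}
\end{align}
Step (a) is data processing, and (b) holds because $x$ is independent of $(\bx_t,\by_t)$. Let $\eta(\ep)=\lim_{T}(b_T-b_{t_\ep})$. Assumption A1 says that $\eta(\ep)\to0$ as $\ep\searrow0$. The limit of $a_T$ exists by \eqref{eq:gap}.

By the chain rule, and the independence of $x_{t+1}$ from $(\bx_t,\by_t)$,
\begin{equation}
\begin{aligned}
a_t&=H(\by_{t+1}|\bx_T)-H(\by_t|\bx_T),\\
b_t&=H(\by_{t+1}|\bx_{t+1})-H(\by_t|\bx_t).
\end{aligned}
\label{eq:inc}
\end{equation}
For $0<u<\ep$, the difference quotients of $\cH(\cY_\ep|\cX)$ and $\cH(\cY_\ep|\cX_\ep)$ between $u$ and $\ep$ are thus the limits of the averages of $a_t$ and $b_t$ over $t_u\le t<t_\ep$. By \eqref{eq:key}, they lie within $\eta(\ep)$ of $\lim a_T$ and $\lim b_T$, respectively. Letting $u\nearrow\ep$ shows the same for the derivatives at $\ep$. The two limits in \eqref{eq:der} are therefore $\lim a_T$ and $\lim b_T$, and \eqref{eq:gap} finishes the proof.
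\end{proof}

The choice $t=t_\ep$ in \eqref{eq:key} also gives
\begin{equation}
0\le\cH'(\cY|\cX)-\cH'(\cY_\ep|\cX)\le\eta(\ep).
\label{eq:A2}
\end{equation}
So A1 and A3 imply A2 whenever the quantities in A2 exist.

\section{Mutual Information Bounds}

\subsection{A matrix, a corner, and a diagonal}

\begin{thm}\label{thm:bound}
Assume A3, and suppose that the limits below exist. Then $\cI'(\cX_\ep;\cY_\ep)$ is nondecreasing for $0\le\ep<\frac1\tau-1$, and
\begin{align}
&\cI(\cX_{-1};\cY_{-1})\ge\cI(\cX;\cY)\label{eq:c1}\\
&\qquad\ge\tau\int_0^{\frac1\tau-1}\cI'(\cX_\ep;\cY_\ep)\,d\ep\label{eq:c2}\\
&\qquad\ge(1-\tau)\,\cI'(\cX;\cY)\label{eq:c3}\\
&\qquad\ge(1-\tau)\lim_{T\to\infty}I(x_{T+1};y_{T+1}|\hat\bg)\label{eq:c4}
\end{align}
for every estimate $\hat\bg$ that is a function of $(\bx_T,\by_T)$.
\end{thm}

\begin{proof}
Let $M_{st}=I(x_s;y_t|\bx_{s-1},\by_{t-1})\ge0$ for $1\le s,t\le B$. The chain rule, applied to the inputs and then to the outputs, gives
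\[
I(\bx^{k+1};\by^{k+1}|\bx_k,\by_k)=\sum_{s,t>k}M_{st}.
\]
The whole matrix ($k=0$) contains the data corner ($k=T$), which contains the diagonal entries $M_{t+1,t+1}=i_t$ for $t\ge T$. Hence
\begin{equation}
I(\bx_B;\by_B)\ge I(\bx^{T+1};\by^{T+1}|\bx_T,\by_T)\ge\sum_{t=T}^{B-1}i_t.
\label{eq:finite}
\end{equation}
Set $i_t=0$ for $t\ge B$. The last sum is at least $T\int_0^{1/\tau-1}i_{t_\ep}\,d\ep$, because $t_\ep$ takes each of its values on an interval of length at most $1/T$. Multiplying by $\tau/T$ and applying Fatou's lemma proves \eqref{eq:c1} and \eqref{eq:c2}.

Since $i_t$ is nondecreasing for $T\le t<B$, so is $\cI'(\cX_\ep;\cY_\ep)$, and \eqref{eq:c3} follows. Finally, the chain rule and data processing give
\[
I(x_{T+1};y_{T+1}|\hat\bg)\le I(x_{T+1};y_{T+1},\bx_T,\by_T)=i_T,
\]
which proves \eqref{eq:c4}.
\end{proof}

\subsection{Discussion of the proofs}\label{sec:compare}
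In \cite{GH}, formula \eqref{eq:der} is reached in stages. A differentiation theorem is proved for processes with monotone conditional entropies (Theorem 1 there) and is extended to allow conditioning on inputs. It is then applied twice, once with an auxiliary range of known inputs, to identify each derivative with a per-symbol entropy at every $\ep>0$ (Corollary 1). Assumptions A1 and A2 carry the two identities to $\ep=0$, and a further lemma (Lemma 1) serves to check A2. The appendix of \cite{MGH} takes the same route. Inequality \eqref{eq:key} makes the identification at $\ep>0$, the auxiliary range, A2, and the lemma unnecessary for \eqref{eq:der}.

Two ideas are retained from \cite{GH}. One is to read a slope as an average of entropy increments. The other is to exchange data symbols, which is done there for neighboring symbols in two separate computations, and here once, in \eqref{eq:ref}.

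The proof of \cite[Theorem 4]{GH} consists of four entropy computations and a passage from a sum to an integral. Here, the two computations behind \eqref{eq:c1} and \eqref{eq:c2} become the inclusions in \eqref{eq:finite}. These hold for every joint distribution, so \eqref{eq:c1} and \eqref{eq:c2} do not need A3. No input entropy has to be finite, and the sum does not have to converge to the integral.

The ingredients of \eqref{eq:finite} are known. In \cite{TP}, the matrix $(M_{st})$ is summed over various regions to display conservation laws for directed information. Its trace is the instantaneous information exchange, whose history is reviewed in \cite{AM}. For block-fading channels with pilots, the chain rule over the inputs is used in \cite{MS} to split the mutual information by symbol position, and in \cite{TMVT} to analyze successive decoding. Bounds based on an explicit estimate, like \eqref{eq:c4}, appear in \cite{HH}. What we add is the use of the matrix for this chain of bounds, together with the comparison \eqref{eq:key}, which we have not seen applied to this problem.

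\section{Role of Assumption A1 and an Example}
The last section of \cite{GH} suggests that A1 and A2 are likely superfluous in certain models, such as those that satisfy A3 and have \iid\ inputs throughout the block. The following example shows that these two properties alone do not imply A1 or \eqref{eq:der}. It rests on the familiar rank threshold for random binary linear equations.

\subsection*{Example: Learning from random parity checks}
Let $k=T+\lceil\sqrt T\rceil$, and let $\bg$ be uniform on $\{0,1\}^k$. Let every $x_t$ be a uniform bit and every $v_t$ be uniform on $[0,1)$, with all these variables independent. Let $\bh_t$ hold the first $k$ binary digits of $v_t$, and set
\[
y_t=v_t+\bigl(x_t\oplus\langle\bh_t,\bg\rangle\bigr),
\]
where the inner product is modulo 2. Then A3 holds. The output reveals $v_t$, which has zero differential entropy, and one further bit. We measure entropy in bits.

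An unknown input makes this bit uniform, so $a_t=1$ and A2 holds. Since the inputs are \iid, the definition of $b_t$ and the second line of \eqref{eq:inc} extend to $0\le t<B$. With known inputs, the bit at time $t+1$ is determined if $\bh_{t+1}$ lies in the span of $\bh_1,\ldots,\bh_t$, and is uniform otherwise. Thus $b_t$ is the probability that $\bh_{t+1}$ lies outside the span, and
\[
1-2^{t-k}\le b_t\le\min(1,2^{k-t}).
\]
The lower bound holds because the span has at most $2^t$ points. For the upper bound, the span is proper only if some nonzero vector is orthogonal to $\bh_1,\ldots,\bh_t$, and each nonzero vector is so with probability $2^{-t}$.

It follows that $b_t\to1$ uniformly for $t\le T$, that $b_{t_\ep}\to0$ for $\ep>0$, and that $\sum_{t\ge T}b_t\le\lceil\sqrt T\rceil+2$. So A1 fails, and for $\ep\ge0$,
\[
\cH(\cY_\ep|\cX)=1+\ep,\qquad\cH(\cY_\ep|\cX_\ep)=1.
\]
The right-hand side of \eqref{eq:der} is $1$, whereas $\cI'(\cX;\cY)=\lim(1-b_T)=0$. The parameters are learned within $o(T)$ symbols after the training ends, and the block entropies do not register so short a delay.

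\section{Generalization to High-dimensional Processes}
The proofs never use that $x_t$ and $y_t$ are scalars. For vectors, matrices, or tensors, \cite{GH} divides every entropy and mutual information by the output dimension $N$, which may grow with $T$, before taking limits. Each relation that we used at finite $T$ remains true after division by $N$. Theorems \ref{thm:der} and \ref{thm:bound} and inequality \eqref{eq:A2} therefore hold, with the same proofs, when all quantities in their hypotheses and conclusions are normalized in this way. This is also the setting of \cite{MGH}.

\section{Discussion and Conclusion}
The one-shot training bound follows from the chain rule, because it retains only part of the diagonal of a nonnegative matrix, and under A3 the first retained entry is the smallest. The derivative formula follows from A1 and A3, because past outputs reveal no more about a new output than past input-output pairs reveal about a new pair.

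In applications under A3, once the limits and derivatives are known to exist, A1 is the only continuity condition left to check. The example shows that this check cannot be omitted merely because the inputs are \iid\ in both phases.

\end{document}
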